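\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\E}{{\mathbb E}}
\renewcommand{\P}{{\mathbb P}}
\newcommand{\F}{{\mathcal F}}
\newcommand{\X}{{\mathcal X}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\cqfd}{\hfill $\Box$}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Empirical processes of iterated maps that contract in median on a compact space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much contraction is needed in the empirical central limit theorem for randomly iterated Lipschitz maps. The state space is compact and the maps are chosen with probabilities $p_i(x)$ whose logarithms are uniformly Lipschitz. Suppose that one step multiplies distances by a factor stochastically smaller than a random variable $L$, and set, for independent copies of $L$,
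\[
\beta=\liminf_{n\to\infty}\P(L_1\cdots L_n<1).
\]
In $\R^d$, if the invariant distribution function has modulus of continuity $O(|\log\delta|^{-\gamma})$, the theorem holds for the stationary chain when $\beta\min(1,\gamma)>1/2$. This allows $\E\log L=0$. For $1/2\le\beta<1$ we show that the inequality cannot be improved. In particular the theorem fails for three maps of an interval with $\beta=1/2$ and a H\"older distribution function.
\end{abstract}

\section{Introduction}

Limit theorems for random iterations of Lipschitz maps usually rest on an assumption that makes two orbits approach each other exponentially fast. It may be a contraction of the mean distance, of its logarithm \cite{BDEG,DF}, or the negativity of Lyapunov exponents. See \cite{HH,BM} for central limit theorems of this kind. For empirical processes, Wu and Shao \cite{WS} treated maps chosen independently. Durieu \cite{Dur}, using the method of \cite{DDV,DD,DDT}, allowed probabilities that depend on the position. He assumed contraction on average,
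\begin{equation}\label{ca}
\sum_i d(T_ix,T_iy)\,p_i(z)\le\rho\, d(x,y)\quad\mbox{for all }x,y,z,\mbox{ with }\rho<1,
\end{equation}
and a modulus of continuity $O(|\log\delta|^{-\gamma})$, $\gamma>1$, for the invariant distribution function. A sequential version is given in \cite{DDT2}.

In this note we determine how far \eqref{ca} can be weakened on a compact space, in terms of the law of the factors by which distances are multiplied. The product of these factors need not tend to zero. With the same modulus of continuity, it is enough that the product be smaller than one with a probability that stays above $1/2$. The value $1/2$ is optimal, and so is the exponent $1$ over this larger family of systems. For Lipschitz observables we obtain a criterion that is exact for each discrete law of the factors whose product almost surely falls below one: the time at which it first does so must have a moment of order $1/2$.

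Systems with log-centered Lipschitz constants have been studied for recurrence and invariant measures \cite{BBE,PW}, and for the behavior of pairs of orbits \cite{HK}. We take from \cite{BBE,PW} the use of ladder epochs. We know of no earlier empirical central limit theorem for general maps in this regime. That a Wasserstein convergence rate better than $n^{-1/2}$ gives the central limit theorem for Lipschitz functions, through \cite{MW}, is known; see \cite{Jin}.

Sections \ref{2} and \ref{3} describe the systems and the associated random walk. Section \ref{4} fixes the notation for empirical processes. The results are stated in Section \ref{5} and proved in Section \ref{6}.

\section{Contraction in median}\label{2}

Let $(\X,d)$ be a compact metric space. A \emph{system} is a finite or countable family of Lipschitz maps $T_i:\X\to\X$ and of functions $p_i:\X\to(0,1]$ with $\sum_ip_i=1$. Its Markov operator is $Pf(x)=\sum_ip_i(x)f(T_ix)$. Our first assumption is that, for some $K\ge0$,
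\begin{equation}\label{h1}
p_i(x)\ge e^{-Kd(x,y)}p_i(y)\quad\mbox{for all }i,x,y.
\end{equation}
It holds for constant probabilities, and for finitely many positive Lipschitz ones. Under \eqref{h1}, $P$ preserves continuous functions, so it has an invariant probability $\nu$.

Our second assumption is that, for some random variable $L$ with values in $(0,\infty)$,
\begin{equation}\label{h2}
\sum_ip_i(y)\,1_{\{d(T_ix,T_iy)>s\,d(x,y)\}}\le\P(L>s)\quad\mbox{for all }x,y\in\X,\ s>0.
\end{equation}
With constant probabilities, any positive upper bound for the Lipschitz constant of the chosen map will do. For independent copies $L_1,L_2,\dots$ of $L$, put
\[
\tau=\inf\{n\ge1:L_1\cdots L_n<1\},\qquad \beta=\liminf_{n\to\infty}\P(L_1\cdots L_n<1).
\]
We say that the system \emph{contracts in median} if $\beta>1/2$. We shall see that $\nu$ is unique when $\tau<\infty$ almost surely, and that this is the case when $\beta>0$.

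If $\E\log L<0$, then $\beta=1$. If $\log L$ is centered with finite positive variance, then $\beta=1/2$. All the intermediate values occur with $\E\log L=0$, when frequent mild contractions balance rare large expansions. Such laws are used in Section \ref{6}.

\section{The random walk of the contraction factors}\label{3}

Set $S_n=-\log(L_1\cdots L_n)$, $S_0=0$, and $\sigma=\inf\{n\ge1:S_n\le0\}$. Throughout, $C$ and $c$ are positive constants whose values may vary. We use two classical facts from \cite[Chapter XII]{Fel}.

By duality, $\sum_{n\ge0}\P(\sigma>n,S_n\in\cdot)$ is the renewal measure of the strict ascending ladder heights. Hence, for each interval $A$ of length $u$,
\begin{equation}\label{dual}
\sum_{n\ge0}\P(\sigma>n,\ S_n\in A)\le C(1+u).
\end{equation}
Next, the identity of Sparre Andersen gives, for $N\ge1$,
\begin{equation}\label{sa}
\phi(N):=\sum_{n\ge0}e^{-n/N}\P(\tau>n)=\frac1{1-\E e^{-\sigma/N}}=\exp\Big(\sum_{n\ge1}\frac{e^{-n/N}}n\P(S_n\le0)\Big).
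\end{equation}
Clearly $1\le\phi(N)\le\E\min(\tau,2N)$. If $0<b<\beta$, then $\P(S_n\le0)\le1-b$ for large $n$, and the last expression in \eqref{sa} yields
\begin{equation}\label{ratio}
\phi(N)\le C(N/m)^{1-b}\phi(m)\qquad(1\le m\le N).
\end{equation}
In particular $\phi(N)\le CN^{1-b}$ and $\P(\tau>N)\le e\,\phi(N)/N\le CN^{-b}$.

\section{Empirical processes}\label{4}

Let $(X_k)$ be the stationary chain with transition $P$ and marginal $\nu$. For a bounded Borel function $f$, write
\[
\bar f=f-\nu(f),\qquad U_n(f)=\frac1{\sqrt n}\sum_{k=0}^{n-1}\bar f(X_k),\qquad V_Nf=\sum_{k=0}^{N-1}P^kf.
\]
We shall use the following special case of two known results.

\begin{theorem}[Maxwell and Woodroofe \cite{MW}; Peligrad, Utev and Wu \cite{PUW}]\label{mw}
Suppose that the chain is ergodic and that $\Gamma(f)=\sum_{N\ge1}N^{-3/2}\|V_N\bar f\|_\infty$ is finite. Then $U_n(f)$ converges in distribution to a centered normal law with variance $\lim_n\E U_n(f)^2$. Moreover $\|U_n(f)\|_p\le C_p\Gamma(f)$ for all $n\ge1$ and $2\le p<\infty$, where $C_p$ depends only on $p$.
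\end{theorem}

As in \cite{DDT,Dur}, the size of a class $\F$ is measured by brackets $[l,v]=\{f:l\le f\le v\}$ with Lipschitz ends. For $\gamma>0$, consider the following condition.
\begin{itemize}
\item[$(B_\gamma)$] There are $C,D$ such that, for every $\varepsilon\in(0,1)$, the class $\F$ is covered by at most $C\varepsilon^{-D}$ brackets $[l,v]$ with
\[
\nu(v-l)\le\varepsilon,\qquad \Lip(l),\ \Lip(v)\le\exp(C\varepsilon^{-1/\gamma}).
\]
\end{itemize}
The integral condition of \cite[Theorem 2]{Dur} implies $(B_\gamma)$ for some $\gamma>1$.

When $\X\subset\R^d$, the metric always comes from a norm, $F$ is the distribution function of $\nu$, $w_F$ is its modulus of continuity, and $U_n(t)=U_n(1_{(-\infty,t]})$. The class of these indicators satisfies $(B_\gamma)$ if
\begin{equation}\label{mod}
w_F(\delta)\le C|\log\delta|^{-\gamma}\qquad(0<\delta\le1/2).
\end{equation}
Indeed, cut each axis into $M$ intervals of marginal mass $1/M$, and take $\delta=\exp(-CM^{1/\gamma})$ with $w_F(\delta)\le1/M$. The indicator of a half-line ending in one such interval $[a,a']$ lies between the two ramps that fall linearly from $1$ to $0$ on $[a-\delta,a]$ and on $[a',a'+\delta]$ (constants at the infinite ends). Products over the coordinates give $M^d$ brackets with $\nu(v-l)\le3d/M$.

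\section{Main results}\label{5}

We begin with the sufficient condition.

\begin{theorem}\label{pos}
Let $\X$ be compact and assume \eqref{h1}, \eqref{h2} and
\begin{equation}\label{crit}
\beta\min(1,\gamma)>1/2.
\end{equation}
If $\F$ is a uniformly bounded class of Borel functions satisfying $(B_\gamma)$, then $(U_n(f))_{f\in\F}$ converges in distribution in $\ell^\infty(\F)$ to a tight centered Gaussian process $W$. Its covariance is given by the convergent series
\begin{equation}\label{cov}
\E\, W(f)W(g)=\sum_{k\ge0}\cov(f(X_0),g(X_k))+\sum_{k\ge1}\cov(f(X_k),g(X_0)).
\end{equation}
In particular this holds for $(U_n(t))_{t\in\R^d}$ if $\X\subset\R^d$ and \eqref{mod} is satisfied.
\end{theorem}

The proof also applies when \eqref{h1} and \eqref{h2} hold for the system of compositions of some fixed length $k$. For finitely many maps with positive Lipschitz probabilities, \eqref{ca} and Markov's inequality give this with $L=\rho^k/U$, where $U$ is uniform on $(0,1)$. For large $k$ we then have $\beta=1$. So, for such systems on compact spaces, Theorem \ref{pos} contains the results of \cite{Dur}. It does not cover the non-compact spaces or the vanishing probabilities allowed there.

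The next theorem shows that $\beta>1/2$ cannot be relaxed to $\beta\ge1/2$, whatever the value of $\gamma$.

\begin{theorem}\label{three}
There are three maps of a compact interval, with Lipschitz constants at most $1/20$, $1/20$, $20$ and chosen with probabilities $1/4$, $1/4$, $1/2$, such that the invariant probability is unique, $F$ is H\"older continuous, and $|U_n(0)|\to\infty$ in probability.
\end{theorem}

Here $\E\log L=0$ and $\beta=1/2$. Since the family is finite and contains a strict contraction, it satisfies all the conditions that \cite{Dur} puts on the system, except \eqref{ca}. The other part of the boundary of \eqref{crit} is attained in the plane.

\begin{theorem}\label{curve}
For each $\beta\in(1/2,1)$ there is a countable system on a square, with the maximum norm and constant probabilities, such that
\begin{enumerate}
\item \eqref{h2} holds with $\P(L_1\cdots L_n<1)\to\beta$;
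\item \eqref{mod} holds with $\gamma=1/(2\beta)$;
\item $|U_n(t)|\to\infty$ in probability for some $t\in\R^2$.
\end{enumerate}
\end{theorem}

Thus \eqref{crit} is optimal for every $\beta\in[1/2,1)$. Letting $\beta$ decrease to $1/2$, we also see that \eqref{mod} gives the empirical central limit theorem for all systems that satisfy \eqref{h1} and contract in median if and only if $\gamma\ge1$.

Finally, for a single Lipschitz function the question can be decided law by law.

\begin{theorem}\label{exact}
Let $L$ be a positive random variable with $\tau<\infty$ almost surely.
\begin{enumerate}
\item If $\E\sqrt\tau<\infty$, then for every system on a compact space satisfying \eqref{h1} and \eqref{h2}, and every Lipschitz $f$, the sequence $U_n(f)$ converges in distribution to a centered normal law.
\item If $\E\sqrt\tau=\infty$ and $L$ takes countably many values, there are a compact metric space, a system on it with constant probabilities satisfying \eqref{h2}, and a Lipschitz $f$ such that $(U_n(f))_n$ is not tight.
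\end{enumerate}
\end{theorem}

\section{Proofs}\label{6}

\subsection{Three lemmas}

Here we assume \eqref{h1}, \eqref{h2} and $\tau<\infty$ almost surely. We rescale the metric so that $\X$ has diameter at most $1$. Two orbits may separate infinitely often, and the first lemma bounds how often they do.

\begin{lemma}\label{coup}
For any two initial laws, there is an adapted process $(X_n,Y_n,Z_n)$ such that $X$ and $Y$ have these initial laws and are Markov with transition $P$ for the common filtration, $Z_0=0$, $Z_n\ge0$, and $d(X_n,Y_n)\le e^{-Z_n}$. For $1\le m\le N$ and $u\ge0$,
\begin{equation}\label{occ}
\sum_{n<N}\P\Big(\min_{n\le k\le n+m}Z_k\le u\Big)\le C\phi(N)\Big(1+u+\frac m{\phi(m)}\Big),
\end{equation}
where $C$ depends only on $K$ and the law of $L$.
\end{lemma}

\noindent{\em Proof.~}
Suppose that $(X_n,Y_n,Z_n)=(x,y,z)$. Draw $i$ with law $(p_i(y))$ and set $Y_{n+1}=T_iy$. By \eqref{h2} and a randomized quantile transform, we can draw $L_{n+1}$, distributed as $L$ given the past, with $d(T_ix,T_iy)\le L_{n+1}d(x,y)$. Toss an independent coin with success probability $a=\exp(-Ke^{-z})$. On success, set $X_{n+1}=T_ix$ and $Z_{n+1}=(z-\log L_{n+1})^+$. On failure, set $Z_{n+1}=0$ and $X_{n+1}=T_jx$, where $j$ is drawn with weights $p_j(x)-ap_j(y)$. These weights are nonnegative by \eqref{h1}. Only \eqref{occ} remains to be checked.

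The zeros of the Markov chain $Z$ form a renewal sequence, possibly terminating. Let $R\le\sigma$ be the first one after time $0$. Let $G$ be independent of everything else, with $\P(G\ge n)=e^{-n/N}$. Then $\P(\sigma>G)=1/\phi(N)$ by \eqref{sa}, and
\[
\psi(N):=\sum_{n\ge0}e^{-n/N}\P(Z_n=0)=\frac1{\P(R>G)}\ge\phi(N).
\]
We claim that $\psi\le C\phi$. Put $\Sigma=\sum_{k<G}e^{-S_k}$, so that $\P(R>G)=\E(e^{-K\Sigma};\sigma>G)$. For $z\ge0$, let $h(z)=\P(S_j>-z\mbox{ for }1\le j\le G)$. Since $L$ is not identically $1$, the mean number of weak descending ladder epochs with height at least $-z$, time $0$ included, is at most $C(1+z)$. Splitting at the last such epoch up to time $G$ gives $h(z)\le C(1+z)\P(\sigma>G)$. By \eqref{dual},
\[
\E(\Sigma;\sigma>G)\le\sum_{k\ge0}\E\big(e^{-S_k}h(S_k);\sigma>k\big)\le C\,\P(\sigma>G).
\]
Jensen's inequality, conditionally on $\{\sigma>G\}$, proves the claim.

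Splitting at the last zero of $Z$ and using \eqref{dual} again, we get for each interval $A$ of length $u$
\begin{equation}\label{green}
\sum_{n<N}\P(Z_n\in A)\le C(1+u)\phi(N).
\end{equation}
Suppose that the event in \eqref{occ} occurs and that $Z$ has no zero in $(n,n+m]$. Then $Z_n\in[D_n,D_n+u]$, where $D_n=\max_{n\le k\le n+m}(S_n-S_k)$ is independent of $Z_n$ and has a law that does not depend on $n$. By \eqref{green}, these events contribute at most $C(1+u)\phi(N)$.

For the remaining events, the strong Markov property gives
\[
e^{-1}\psi(m)\,\P(Z\mbox{ has a zero in }(n,n+m])\le\sum_{k\ge n}e^{-(k-n)/m}\P(Z_k=0).
\]
After summation over $n<N$, the coefficient of $\P(Z_k=0)$ is at most $Cme^{-k/N}$, because $m\le N$. So they contribute at most $Cm\psi(N)/\psi(m)\le Cm\phi(N)/\phi(m)$.
\cqfd

\medskip

From \eqref{green} we obtain
\begin{equation}\label{expz}
\sum_{n<N}\E e^{-Z_n/2}\le C\phi(N).
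\end{equation}
Taking $X_0=x$ and $Y_0$ with law $\nu$, we deduce for Lipschitz $f$ that
\begin{equation}\label{lip}
\|V_N\bar f\|_\infty\le C\Lip(f)\,\E\min(\tau,2N)=o(N).
\end{equation}
Hence $\nu$ is the only invariant probability, and the stationary chain is ergodic.

For discontinuous $f$ there is a further difficulty. The times at which the two orbits are far apart could be exactly those at which they are near a discontinuity. We rule this out by an induction on scales.

\begin{lemma}\label{rate}
Let $0<\theta<b<\beta$ and $A\ge1$. Let $f$ be a Borel function such that, for each $j\ge0$, there are functions $0\le l_j\le f\le v_j\le1$ with
\[
\nu(v_j-l_j)\le2^{-j\theta},\qquad\Lip(l_j),\ \Lip(v_j)\le\exp(A2^{jb}).
\]
Then $\sup_x\sum_{n<N}|P^n\bar f(x)|\le CN^{1-\theta}$ for all $N$, where $C$ does not depend on $f$.
\end{lemma}

\noindent{\em Proof.~}
Passing to running maxima and minima, we may assume that $h_j=v_j-l_j$ decreases with $j$. Put
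\[
u_j=A2^{jb},\qquad a_j=2^{-j}\|V_{2^j}h_j\|_\infty.
\]
Fix $N=2^J$ and use Lemma \ref{coup} with $X_0=x$ and $Y_0$ of law $\nu$. Let
\[
\Delta_n=\max\big(|f(X_n)-f(Y_n)|,\ h_J(X_n)\big),\qquad d_J=\sup_x\frac1N\sum_{n<N}\E\Delta_n.
\]
Then $a_J\le d_J\le1$, and it suffices to prove that $d_J\le C2^{-J\theta}$.

For every $j\le J$ we have $\Delta_n\le h_j(Y_n)+2e^{u_j-Z_n}$. Fix $0\le i\le J$. Use the largest $j\le i$ with $2u_j\le Z_n$, or the bound $\Delta_n\le1$ if there is none. This gives
\begin{equation}\label{delta}
\Delta_n\le Ce^{-Z_n/2}+h_i(Y_n)+\sum_{j<i}1_{\{Z_n\le2u_{j+1}\}}h_j(Y_n).
\end{equation}
Fix $j<i$, and set $m=2^j$ and $u=2u_{j+1}\le Cm^b$. Let $t_0=0$, and let $t_{r+1}$ be the first time $n\ge t_r+m$ with $Z_n\le u$. The intervals $[t_r,t_r+m)$ cover $\{n:Z_n\le u\}$. Let $Q$ be the number of $r$ with $t_r<N$. For each such $r\ge1$, the event in \eqref{occ} holds for the $m$ integers $n\in(t_r-m,t_r]$, and these sets are disjoint. By \eqref{occ} and \eqref{ratio},
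\[
\E Q\le1+C\phi(N)\big(m^{b-1}+1/\phi(m)\big)\le C(N/m)^{1-b}.
\]
The strong Markov property of $Y$ at the times $t_r$ now gives
\[
\E\sum_{n<N}1_{\{Z_n\le u\}}h_j(Y_n)\le ma_j\,\E Q\le CN2^{-(J-j)b}a_j.
\]
Together with \eqref{expz} and \eqref{delta}, we obtain
\[
d_J\le C2^{-i\theta}+C\sum_{j<i}2^{-(J-j)b}d_j.
\]
Take $i=J-k$, where $1\le k\le J$. If $d_j\le B2^{-j\theta}$ for all $j<J$, then
\[
d_J\le C_0\big(2^{k\theta}+B2^{-k(b-\theta)}\big)2^{-J\theta},
\]
with $C_0\ge1$ independent of $k,J,B,f$. Choose $k$ with $C_02^{-k(b-\theta)}\le1/2$, and then $B=2C_02^{k\theta}$. The bound $d_J\le B2^{-J\theta}$ is trivial for $J<k$, and follows by induction for all $J$.
\cqfd

\begin{lemma}\label{mom}
Let $1/2<\theta<1$, $\kappa=(2\theta-1)/8$ and $p\ge4$. If $0\le g\le1$ and $\|V_N\bar g\|_\infty\le BN^{1-\theta}$ for all $N$, then
\[
\|U_n(g)\|_p\le C\big(\nu(g)+n^{-1/2}\big)^\kappa,
\]
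where $C$ depends only on $B,\theta,p$.
\end{lemma}

\noindent{\em Proof.~}
Put $\delta=\nu(g)+n^{-1/2}$ and $m=\lceil\delta^{-1/4}\rceil$. Write
\[
g=g_m+(I-P)h,\qquad g_m=\frac1mV_mg,\qquad h=\frac1m\sum_{k<m}V_kg.
\]
Since $\|V_N\bar g_m\|_\infty\le B\min(Nm^{-\theta},N^{1-\theta})$, Theorem \ref{mw} gives $\|U_n(g_m)\|_p\le Cm^{1/2-\theta}\le C\delta^\kappa$.

Next, $0\le h\le V_mg\le m$. Up to an error at most $m$, the sum $\sum_{k<n}(I-P)h(X_k)$ is the martingale $M_n$ with increments $h(X_k)-Ph(X_{k-1})$. The square of such an increment is at most $m(h(X_k)+Ph(X_{k-1}))$. Theorem \ref{mw} gives $\|\sum_{k<n}P^jg(X_k)\|_{p/2}\le Cn\delta$ for every $j\ge0$. By Burkholder's inequality, $\|M_n\|_p^2\le Cm^2n\delta$. Thus $\|U_n((I-P)h)\|_p\le Cm\sqrt\delta\le C\delta^\kappa$.
\cqfd

\subsection{The sufficient condition}

\noindent{\em Proof of Theorem \ref{pos}.~}
We may assume that the functions and the brackets take values in $[0,1]$. By \eqref{crit} there are $1/2<\theta<b<\beta$ and $a>1$ with $a\theta\le b\gamma$. Set $\varepsilon_k=2^{-a^k}$ for $k\ge0$. To each $f\in\F$ and each $k$, assign a bracket containing $f$ from the cover at level $\varepsilon_k$. Let $[l^k_f,v^k_f]$ be the intersection of the brackets of levels $0,\dots,k$. As $f$ varies, the list of these $k+1$ brackets takes at most $\prod_{j\le k}C\varepsilon_j^{-D}\le C\varepsilon_k^{-D'}$ values, for some $D'$.

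Lemma \ref{rate} applies, with one value of $A$, to all the functions $f,l_f^k,v_f^k$. Indeed, given $j$, let $k(j)$ be the first index with $\varepsilon_{k(j)}\le2^{-j\theta}$. Then $\varepsilon_{k(j)}^{-1/\gamma}\le C2^{jb}$. The bracket $[l_f^{k(j)},v_f^{k(j)}]$ contains $f$, and it contains $l_f^k$ and $v_f^k$ for $k\ge k(j)$. For $k<k(j)$, each of these two functions serves as its own bracket.

Theorem \ref{mw}, applied to linear combinations, gives the convergence of the finite-dimensional distributions.

Let $k_n$ be the first index with $\varepsilon_{k_n}\le1/n$. For $1\le k\le k_n$ we have $n^{-1/2}\le\varepsilon_{k-1}^{1/2}$. The functions $v_f^{k-1}-v_f^k$ and $v_f^k-l_f^k$ are nonnegative, with integrals at most $\varepsilon_{k-1}$. By Lemma \ref{mom}, with $p$ large enough,
\[
\Big\|\sup_f|U_n(v_f^{k-1}-v_f^k)|\Big\|_p+\Big\|\sup_f|U_n(v_f^k-l_f^k)|\Big\|_p
\le C\varepsilon_k^{\frac\kappa{2a}-\frac{D'}p}\le C\varepsilon_k^{\frac\kappa{4a}}.
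\]
Also $|U_n(v_f^{k_n}-f)|\le|U_n(v_f^{k_n}-l_f^{k_n})|+n^{-1/2}$. Summing over the levels, we get
\[
\lim_{k\to\infty}\limsup_{n\to\infty}\E^*\sup_{f\in\F}|U_n(f)-U_n(v_f^k)|=0,
\]
where $\E^*$ is the outer expectation. Since $f\mapsto v_f^k$ takes finitely many values, convergence in $\ell^\infty(\F)$ to a tight limit follows from \cite[Theorems 1.5.4 and 1.5.6]{VW}.

The limit covariance is the Ces\`aro sum of \eqref{cov}, so it remains to see that the series converge. Let $f,g\in\F$. As $\|P^m\bar g\|_{L^1(\nu)}$ is nonincreasing, it is $O(m^{-\theta})$ by Lemma \ref{rate}. For $m<m'\le2m$, H\"older's inequality and Theorem \ref{mw} give, for the two-sided stationary chain,
\[
\Big|\sum_{k=m}^{m'-1}\cov(f(X_0),g(X_k))\Big|=\Big|\E\Big(P^m\bar g(X_0)\sum_{j=0}^{m'-m-1}\bar f(X_{-j})\Big)\Big|\le Cm^{\frac12-\theta(1-\frac1p)}.
\]
For large $p$ the exponent is negative, and we sum over dyadic $m$.
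\cqfd

\medskip

The assumptions on the system were used only through the uniqueness of $\nu$ and the conclusion of Lemma \ref{rate}. Both pass from $P^k$ to $P$, which justifies the remark after Theorem \ref{pos}.

\subsection{The examples on the interval and the square}

A point of the interval will encode a stack. The contractions add a cell and the expansion removes one, as the affine maps of \cite{HK} can do with digits. In addition, each new cell has a rank and imposes its sign on the older cells of lower rank. A sign of high rank therefore survives the removal of its own cell, and is seen many times. The resulting divergence is akin to the $n\log n$ variance of certain additive functionals of random trees \cite{FK}.

\medskip

\noindent{\em The maps.~}
Let $\lambda=1/20$. A \emph{stack} is a sequence $\mathbf c=(s_j,e_j,\eta_j)_{j\ge0}$ of cells, with integer ranks $1\le s_0\le s_1\le\cdots$ and signs $e_j,\eta_j\in\{-1,1\}$. Set
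\[
\pi_J(\mathbf c)=\sum_{j\ge J}\lambda^{j+2s_j}(2e_j+\eta_j),\qquad\pi=\pi_0.
\]
The terms of index at least $j$ have total absolute value at most $3.2\,\lambda^{j+2s_j}$, and those of index greater than $j$ at most $0.16\,\lambda^{j+2s_j}$. So $\pi_J(\mathbf c)$ has the sign $e_J$. Moreover, if $j$ is the first index $\ge J$ at which $\mathbf c$ and $\mathbf c'$ differ, and $s=\min(s_j,s'_j)$, then
\begin{equation}\label{sep}
\tfrac12\lambda^{j+2s}\le|\pi_J(\mathbf c)-\pi_J(\mathbf c')|\le7\lambda^{j+2s}.
\end{equation}
A \emph{state} is a pair $(\chi,\mathbf c)$ with a flag $\chi\in\{0,1\}$. We identify it with the point $\chi+\pi(\mathbf c)$ of $I=[-1,2]$. Define three maps on the set of states.
\begin{itemize}
\item $T_0$ sets the flag to $0$ and deletes the cell of index $0$.
\item For $\omega=\pm1$, the map $T_\omega$ computes $r=1+\chi s_0$. It replaces each cell $(s_j,e_j,\eta_j)$ with $s_j<r$ by $(r,\omega,\eta_j)$, puts the new cell $(r,\omega,\omega)$ in front, and sets the flag to $1$.
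\end{itemize}
We claim that
\begin{equation}\label{lips}
\Lip(T_0)\le\lambda^{-1},\qquad\Lip(T_{\pm1})\le\lambda.
\end{equation}
Two states with different flags are at distance at least $1/2$, and their images under any one map are at distance at most $7\lambda^2\le\lambda/2$. Now take two distinct states with the same flag, at distance $\Delta$, and let $j,s$ be as in \eqref{sep} with $J=0$.

If $j\ge1$, the map $T_0$ multiplies $\Delta$ by exactly $\lambda^{-1}$. If $j=0$, the images under $T_0$ are at distance at most $7\lambda^{2s}\le14\Delta$.

For $T_\omega$, suppose first that the two states give the same $r$. If $s\ge r$, the cells of index at least $j$ are only shifted, and $\Delta$ is multiplied by exactly $\lambda$. If $s<r$, the images agree up to index $j$ and have all ranks at least $s+1$, so their distance is at most $14\lambda^3\Delta$. If the two values of $r$ differ, then $\chi=1$ and $j=0$. All ranks in the images are again at least $s+1$, and their distance is at most $14\lambda^2\Delta\le\lambda\Delta$.

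This proves \eqref{lips}. By McShane's extension theorem and truncation, we extend the three maps to maps of $I$ with the same bounds.

\medskip

\noindent{\em The probabilities.~}
Fix $\beta\in[1/2,1)$. Let $(\zeta_k)_{k\in\Z}$ be i.i.d.\ centered variables with values in $\{1,-1,-2,\dots\}$, and put $q=\P(\zeta_0=1)$. If $\beta=1/2$, they are uniform on $\{-1,1\}$. If $\beta>1/2$, take
\[
\P(\zeta_0=-m)=c\,m^{-1-1/\beta}\quad(m\ge1),\qquad q=c\sum_{m\ge1}m^{-1/\beta},
\]
with $c$ the normalizing constant. Let $(\omega_k)_{k\in\Z}$ be independent fair signs, independent of $\zeta$. At time $k$ we apply $T_{\omega_k}$ if $\zeta_k=1$, and $T_0^m$ if $\zeta_k=-m$. Then \eqref{h2} holds with $L=\lambda^{\zeta_0}$.

Let $H_0=0$ and $H_k-H_{k-1}=\zeta_k$ for $k\in\Z$. The process $n^{-\beta}H_{\lfloor nt\rfloor}$ converges in the Skorohod space to Brownian motion if $\beta=1/2$. Otherwise it converges to a strictly stable process of index $1/\beta$ without positive jumps. In both cases the limit is positive at time $1$ with probability $\beta$, and its supremum on $[0,1]$ is almost surely positive \cite[Chapters VII and VIII]{Ber}. So $\P(L_1\cdots L_n<1)\to\beta$, and $\nu$ is unique.

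\medskip

\noindent{\em The stationary chain.~}
Let $r_k$ be the length of the run of values $1$ of $\zeta$ that ends at time $k$, with $r_k=0$ if $\zeta_k\ne1$. For $j\ge0$, let
\[
\alpha(k,j)=\max\{i\le k:H_k-H_{i-1}>j\}.
\]
These times are finite and strictly decreasing in $j$, and $\zeta$ equals $1$ at each of them. Let $\ell(k,j)$ be the first time in $[\alpha(k,j),k]$ at which $r$ attains its maximum over this interval. Define $X_k$ as the state with flag $1_{\{\zeta_k=1\}}$ and cells
\[
(s_j,e_j,\eta_j)=\big(r_{\ell(k,j)},\ \omega_{\ell(k,j)},\ \omega_{\alpha(k,j)}\big).
\]
If $\zeta_{k+1}=-m$, then $\alpha(k+1,j)=\alpha(k,j+m)$ and $r_{k+1}=0$, so $X_{k+1}=T_0^mX_k$. If $\zeta_{k+1}=1$, then $\alpha(k+1,0)=k+1$ and $\alpha(k+1,j+1)=\alpha(k,j)$, while $r_{k+1}$ is the value of $1+\chi s_0$ at $X_k$. So $X_{k+1}=T_{\omega_{k+1}}X_k$. Thus $(X_k)$ is the stationary chain.

\begin{lemma}\label{reg}
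Let $\mathbf c$ be the stack of $X_0$, and let $J\ge0$ be an integer-valued function of $\zeta$. There is $c>0$ such that, for $j\ge1$ and each interval $A$ of length at most $c^j$,
\[
\P(\pi_J(\mathbf c)\in A)\le\P(J>j)+C2^{-j}.
\]
\end{lemma}

\noindent{\em Proof.~}
The variable $1-\alpha(0,j)$ is a sum of $j+1$ independent copies of $\tau$, and $\P(\tau>8^j)\le C2^{-j}$ by \eqref{ratio} with $b=1/3$. Choose an integer $B$ with $q^B\le1/16$. As $\P(r_k\ge s)=q^s$,
\[
\P(s_j>Bj)\le C(j+1)2^{-j}+(j+1)8^jq^{Bj}\le C(j+1)2^{-j}.
\]
Condition on $\zeta$, and suppose that $J\le j$ and $s_{2j}\le2Bj$. Then $\eta_j,\dots,\eta_{2j}$ are independent fair signs. By \eqref{sep}, two outcomes that differ in these signs give values of $\pi_J$ at distance at least $\frac12\lambda^{(2+4B)j}$. A shorter interval thus has conditional probability at most $2^{-j}$.
\cqfd

\medskip

Put $J(r)=\lceil q^{-2\beta r}\rceil$ and define
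\[
\ell(k)=\begin{cases}
\ell(k,0)&\mbox{if }\beta=1/2\mbox{ and }\zeta_k=-1,\\
\ell(k,J(r_k))&\mbox{if }\beta>1/2\mbox{ and }\zeta_k=1,\\
\infty&\mbox{otherwise.}
\end{cases}
\]
Let $\xi_k$ be the indicator of the event $\{\ell(k)\ne\infty,\ \omega_{\ell(k)}=-1\}$.

\begin{lemma}\label{div}
The absolute value of $\Xi_n=n^{-1/2}\sum_{k=0}^{n-1}(\xi_k-\E\xi_0)$ tends to infinity in probability.
\end{lemma}

\noindent{\em Proof.~}
Let $N_i=\#\{k:\ell(k)=i\}$, which is a function of $\zeta$. By stationarity, $\E N_0=\P(\ell(0)\ne\infty)\le1$. We first show that $\E N_0^2=\infty$.

For large $s$, let $m=\lfloor q^{-s}/20\rfloor$ and condition on $E_s=\{r_0=s,\ \zeta_1\ne1\}$. This event has probability $(1-q)^2q^s$ and depends only on $\zeta_{-s},\dots,\zeta_1$. The conditional laws of $\zeta_{-s}$ and $\zeta_1$ do not depend on $s$. For a small constant $c_1>0$, each of the following events has conditional probability at least $9/10$, the first by a union bound and the second by the functional limit theorem:
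\begin{itemize}
\item $r_k<s$ for all $k\in[-s-m,m]\setminus\{0\}$;
\item $-H_{i-1}>c_1m^\beta$ for some $i\in[-s-m,-s-1]$.
\end{itemize}
Suppose that both occur, that $1\le k\le m$, and that
\begin{equation}\label{win}
H_k-\min_{0\le i<k}H_i\le j\le H_k+c_1m^\beta.
\end{equation}
Then $-s-m\le\alpha(k,j)\le0$, and therefore $\ell(k,j)=0$.

Let $\beta=1/2$. For a small $c_2\le c_1$, the walk reaches $-\lfloor c_2\sqrt m\rfloor$ by time $m$ with conditional probability at least $9/10$. Each first passage time $k$ to a level $-1,\dots,-\lfloor c_2\sqrt m\rfloor$ then has $\zeta_k=-1$ and satisfies \eqref{win} with $j=0$.

Let $\beta>1/2$, and let $r$ be the largest integer with $J(r)\le c_1m^\beta/2$. Then $q^r\ge cm^{-1/2}$, and $J(r)\ge c_2m^\beta$ for a constant $0<c_2\le c_1/2$. For a small $c_3\in(0,1)$, with conditional probability at least $9/10$, we have $|H_k|\le c_2m^\beta/2$ for all $0\le k\le c_3m$. In that case \eqref{win} holds for $1\le k\le c_3m$ with $j=J(r)$. The events $\{r_k=r\}$, for $r+2\le k\le c_3m$, have probability $(1-q)q^r$, and any two of them are disjoint or independent. So the number that occur has mean at least $c\sqrt m$ and variance at most its mean. It exceeds half its mean with probability tending to $1$.

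In both cases $\P(N_0\ge c\sqrt m\mid E_s)\ge1/2$ for all large $s$. The events $E_s$ are disjoint and $m\P(E_s)$ is bounded below. Hence $\E N_0^2=\infty$.

Fix $M$. Let $N_i^M=N_i$ if all $k$ with $\ell(k)=i$ lie in $[i,i+M]$, and $N_i^M=0$ otherwise. Since $N_0$ is finite, $v_M=\E(N_0^M)^2$ increases to infinity. Condition on $\zeta$, and on all the signs except those $\omega_i$ with $0\le i<n-M$ and $N_i^M>0$. Then
\[
\Xi_n=\mbox{constant}-\frac1{2\sqrt n}\sum_{0\le i<n-M}N_i^M\omega_i.
\]
The $N_i^M$ are bounded by $M+1$, and the conditional variance tends to $v_M/4$ almost surely by the ergodic theorem. The Berry--Esseen inequality gives $\limsup_n\P(|\Xi_n|\le R)\le2R/\sqrt{v_M}$ for each $R>0$. Now let $M\to\infty$.
\cqfd

\medskip

\noindent{\em Proof of Theorem \ref{three}.~}
Take $\beta=1/2$, so that the maps are $T_1,T_{-1},T_0$. Lemma \ref{reg} with $J=0$, used for each value of the flag, shows that $F$ is H\"older continuous. A state is at most $0$ if and only if $\chi=0$ and $e_0=-1$. Hence $1_{\{X_k\le0\}}=\xi_k$, and Lemma \ref{div} applies.
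\cqfd

\medskip

\noindent{\em Proof of Theorem \ref{curve}.~}
Take $\beta>1/2$ and define a function of the state by
\[
g(1,\mathbf c)=\frac{\pi_{J(s_0)}(\mathbf c)}{14},\qquad g(0,\mathbf c)=\frac{1+\pi(\mathbf c)}{14}.
\]
This function is $1$-Lipschitz. The only case that is not immediate is that of two states with flag $1$. Let $j,s$ be as in \eqref{sep} with $J=0$. Either $j=0$ or the two states have the same $s_0$. In both cases only terms of index at least $j$ contribute to the difference of the values of $g$, which is therefore at most $\frac12\lambda^{j+2s}$.

Extend $g$ to a $1$-Lipschitz map of $I$. Replace each map $T$ of the system by the map $(x,y)\mapsto(Tx,g(Tx))$ of $I^2$. The Lipschitz bounds are unchanged for the maximum norm, which gives the first assertion. The stationary chain is $(X_k,g(X_k))$.

Since $\P(J(r_0)>j)\le j^{-1/(2\beta)}$, Lemma \ref{reg} shows that both marginals satisfy \eqref{mod} with $\gamma=1/(2\beta)$. So $F$ does too. Finally, $g(X_k)\le0$ if and only if $\xi_k=1$. Lemma \ref{div} gives the third assertion with $t=(2,0)$.
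\cqfd

\subsection{The criterion for Lipschitz functions}

\noindent{\em Proof of Theorem \ref{exact}.~}
The first part follows from \eqref{lip} and Theorem \ref{mw}, because $\sum_NN^{-3/2}\min(\tau,2N)\le C\sqrt\tau$.

For the second part, let $\Lambda$ be the set of atoms of $L$. Give the alphabet $\Lambda\times\{-1,1\}$ the product of the law of $L$ and the law of a fair sign. Let $\Omega$ be the set of sequences $x=(L_j,\omega_j)_{j\ge1}$ of letters. For a letter $a$, let $T_ax=ax$ be the sequence $x$ with $a$ put in front.

Let $\mathcal V$ be the set of finite words $v$ over $\Lambda$ whose partial products are less than $1$ for the first time at the last letter. Let $|v|$ be the length of $v$ and $\mu_v$ its probability. Then $\sum_v\mu_v\sqrt{|v|}=\E\sqrt\tau=\infty$. Choose $c_v\in(0,1]$, tending to $0$ along an enumeration of $\mathcal V$, with $\sum_vc_v\mu_v\sqrt{|v|}=\infty$. With $\sgn0=0$, define
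\[
f_v(x)=c_v1_{\{(L_1,\dots,L_{|v|})=v\}}\sgn(\omega_1+\dots+\omega_{|v|}),\qquad f=\sum_{v\in\mathcal V}f_v.
\]
The $f_v$ have disjoint supports. For a finite word $w$ of letters, let $L(w)$ be the product of its first components, equal to $1$ for the empty word. Set
\[
d(x,y)=\sup_w\frac{|f(wx)-f(wy)|}{L(w)}.
\]
If $L(w)<1$, none of the values $f_v(wx)$ depends on $x$. So only words with $L(w)\ge1$ matter, and $d$ is a pseudometric bounded by $2$. By its definition, $f$ is $1$-Lipschitz and $T_a$ is $L(a)$-Lipschitz.

Given $\varepsilon>0$, let $f^\varepsilon$ be the finite sum of the $f_v$ with $c_v\ge\varepsilon$. It depends on finitely many letters, and does not distinguish between values of $L$ outside a finite set. Hence $\Omega$ has a finite measurable partition on each part of which all the functions $x\mapsto f^\varepsilon(wx)$ are constant. Each part has diameter at most $2\varepsilon$. The completion $\X$ of the metric quotient of $(\Omega,d)$ is therefore compact. The maps $T_a$ and the function $f$ extend to $\X$, and \eqref{h2} holds. For i.i.d.\ letters $(a_k)_{k\in\Z}$, the stationary chain is $X_k=(a_k,a_{k-1},\dots)$.

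Suppose that $(U_n(f))_n$ is tight. For $0\le k<n$, replace the sign of $a_k$ by $+1$, independently with probability $n^{-1/2}$. Call the resulting chain $X'_k$, and set $U'_n=n^{-1/2}\sum_{k<n}\bar f(X'_k)$. The law of the new letters has a density with respect to the old one, with second moment $(1+1/n)^n\le e$. By the Cauchy--Schwarz inequality, $(U'_n)_n$ is tight as well.

Each $f_v$ is nondecreasing in the signs, so
\[
U'_n-U_n(f)\ge\frac1{\sqrt n}\sum_{k<n}\big(f^\varepsilon(X'_k)-f^\varepsilon(X_k)\big).
\]
For fixed $\varepsilon$, the summands are bounded, have a finite range of dependence, and vanish with probability $1-O(n^{-1/2})$. So the variance of the right side tends to $0$. Expanding the density to first order, we find that its mean tends to
\[
\sum_{c_v\ge\varepsilon}c_v\mu_v\,\E|\omega_1+\dots+\omega_{|v|}|\ge\sum_{c_v\ge\varepsilon}c_v\mu_v\sqrt{|v|/3}.
\]
This is arbitrarily large for small $\varepsilon$. Thus $U'_n-U_n(f)\to\infty$ in probability, which contradicts the tightness of the two sequences.
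\cqfd

\end{document}
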